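\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{paperrule}{Rule}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Ready}{\mathsf{Ready}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Reliable Adoption for Self-Evolving Agent Harnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that rewrites its own harness must decide from finite data whether to
keep each rewrite. The main guarantee of \citet{cai2026} is that their Two-Gate
rule rarely adopts a rewrite whose true gain is below the margin that the rule
reports. Their proof builds confidence intervals for a failure rate, a product
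and a ratio, and then combines them. In this note, we prove the same theorem
without any of these intervals. The two gates bound one weighted average of
observed reward differences from below, and the error of that average is
exactly a sum of three terms, one for each sampling hypothesis. The rule, the
margin and the radii are unchanged, no hypothesis is added, and the error
probability is smaller. The only outside tool is Hoeffding's lemma. We also
replace the relative-entropy proof of the accompanying lower bound on evaluation
cost by a short coupling, which raises its constant from $1/10$ to $3/8$.
\end{abstract}

\section{Introduction}

A language-model agent can improve without retraining by editing its harness,
the prompts and programs that surround the model. Systems such as the Darwin
G\"odel Machine \citep{zhang2025dgm} propose these edits after inspecting failed
tasks. An edit that repairs those tasks may damage others, so its adoption needs
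a statistical check. \citet{cai2026} propose the Two-Gate rule, which asks for a
large measured gain on failed tasks and a small measured change on the rest.
Their central result (their Theorem~2) bounds the probability of adopting a
candidate whose overall gain is below a margin computed from the data. Their
guarantee for a whole run is obtained by summing it over steps.

The original proof follows the form of the rule. It controls every per-task
reward estimate and the failure rate. It propagates these errors through a
product for the first gate. For the second gate, it concentrates a further
statistic and propagates the errors through a ratio with a random denominator.
The resulting intervals are then substituted into a population inequality.

In this note, we use the gates on the sample, before taking any probability.
There they say that a single linear estimate of the overall gain is large. The
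weights of this estimate are random, but one substitution deals with that: on
each stored record labeled as a failure, replace the gain of the task by the mean
gain over failure tasks. The modified records are bounded and their mean is the
overall gain. One concentration bound therefore covers both the random weights
and the retained tasks.

\citet{cai2026} also show that validation must become expensive as the reward
approaches its maximum (their Theorem~5). We prove this by running the validator
on their two instances with shared randomness. Sections~\ref{sec:setting}
to~\ref{sec:cost} give the setting and the statements.
Appendix~\ref{app:setting} matches our hypotheses to the original ones, and
Appendices~\ref{app:adoption} and~\ref{app:cost} contain the complete proofs.

\section{Validation of Self-Evolved Harnesses}\label{sec:setting}

The model and the rule in this section are those of \citet{cai2026}. We describe
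one evolution step and drop its index.

\subsection{One Evolution Step}

An agent $B$ maps a task $t$ to a random output, which earns a reward in $[0,1]$
with mean $V(B,t)$. For a fixed user-task distribution $\mathcal D$, put
$J(B):=\E_{t\sim\mathcal D}V(B,t)$. The current agent $A$ and the candidate
$\widetilde A$ are determined by the generation information $\mathcal G$. If
generation fails, we set $\widetilde A=A$ and the step abstains.

A detector flags the output of $A$ on task $t$ as a failure with probability
$\psi(t)$. A \emph{labeled task} is a pair $(t,\phi)$ with $t\sim\mathcal D$ and
$\phi\mid t\sim\mathrm{Bernoulli}(\psi(t))$. The failure rate is
$Z:=\E_{\mathcal D}\psi\in(0,1)$. The failure-task distribution $\mathcal D_F$ and
the retained-task distribution $\mathcal D_R$ are the laws of $t$ given $\phi=1$
and given $\phi=0$. Define
\[
a(t):=V(\widetilde A,t)-V(A,t)\in[-1,1],\qquad
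\mu:=\E_{\mathcal D_F}a,\qquad
g:=\E_{\mathcal D}a=J(\widetilde A)-J(A).
\]
All of these are fixed once $\mathcal G$ is given.

\subsection{Validation Data}

The validator collects a \emph{stored sample} $(t_s,\phi_s)_{s\in R}$ and a
\emph{failure batch} $(t_s)_{s\in F}$. The index sets $R$ and $F$ are disjoint
and have sizes $n_R$ and $n_F$; the tasks themselves may repeat. Either
collection may fail, and an event about a collection is understood to include
that it was returned. Let $\Ready$ be the event that the candidate is valid, both
collections are available, and some $\phi_s$ is $0$. It is decided before any
evaluation run.

On $\Ready$, both agents are run $m$ times on each $t_s$. Let $\widetilde v_s$
and $v_s$ be the average rewards of $\widetilde A$ and $A$, and put
$\widehat a_s:=\widetilde v_s-v_s$. There are three sampling hypotheses, in which
$\eta\ge0$ and $\beta_F$ are constants.

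\begin{itemize}
\item[(S)] \emph{Stored sample.} The joint law of $\mathcal G$ and the stored
sample is within total variation $\eta$ of a law $\Prob^\circ$ under which, given
$\mathcal G$, the records are i.i.d.\ labeled tasks.
\item[(F)] \emph{Failure batch.} With $\bar a_F:=n_F^{-1}\sum_{s\in F}a(t_s)$ and a
declared, possibly random, radius $\eps_F\ge0$, we have
$\Prob(\Ready\cap\{|\bar a_F-\mu|>\eps_F\})\le\beta_F$.
\item[(V)] \emph{Evaluation runs.} Given the agents and the collected records, on
$\Ready$, each $\widetilde v_s$ is an average of $m$ independent rewards with mean
$V(\widetilde A,t_s)$, and each $v_s$ is an average of $m$ independent rewards with
mean $V(A,t_s)$.
\end{itemize}
The two collections may depend on each other, and so may different averages
in~(V).

\subsection{The Two-Gate Rule}

The rule uses the statistics
\[
\widehat Z:=\frac1{n_R}\sum_{s\in R}\phi_s,\qquad
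\widehat L:=\frac{\widehat Z}{n_F}\sum_{s\in F}\widehat a_s,\qquad
\widehat D:=\frac1{n_R(1-\widehat Z)}\sum_{s\in R}(1-\phi_s)|\widehat a_s|.
\]
For risk levels $\beta_V\in(0,1)$ and $\beta_Z,\beta_R\in(\eta,1)$, its radii are
\begin{gather}
\eps_V:=\sqrt{\frac{\log(2/\beta_V)}{2m}},\quad
\eps_Z:=\sqrt{\frac{\log(2/(\beta_Z-\eta))}{2n_R}},\quad
\eps_R:=\sqrt{\frac{\log(2/(\beta_R-\eta))}{2n_R}},\label{eq:radii}\\
\eps_L:=\eps_Z+(\widehat Z+\eps_Z)(2\eps_V+\eps_F),\qquad
\eps_D:=\frac{2\eps_V+\eps_R+\eps_Z}{1-\widehat Z}.\label{eq:compound}
\end{gather}

\begin{paperrule}[Two-Gate; \citealp{cai2026}]\label{rule}
Fix $\tau,\delta>0$. The candidate is adopted on the event $\Acc$ that $\Ready$
holds and
\[
\widehat L\ge\tau,\qquad \widehat D\le\delta,\qquad
\Delta:=\tau-\eps_L-(1-\widehat Z+\eps_Z)(\delta+\eps_D)>0.
\]
Otherwise the current agent is kept.
\end{paperrule}

\section{Guarantees for Reliable Self-Evolution}\label{sec:guarantees}

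\subsection{Reliable Adoption}

Theorem~2 of \citet{cai2026} states that $\Prob(\Acc\cap\{g<\Delta\})$ is at most
\[
\beta_{\mathrm{step}}:=2\beta_Z+\beta_F+\beta_R+2(n_F+n_R)\beta_V.
\]
We prove it in the following stronger form.

\begin{theorem}[Reliable adoption]\label{thm:main}
Under \textup{(S)}, \textup{(F)} and \textup{(V)}, Rule~\ref{rule} satisfies
\[
\Prob(\Acc\cap\{g\le0\})\ \le\ \Prob(\Acc\cap\{g<\Delta\})\ \le\
\beta_*:=\frac{\beta_Z+\eta}2+\beta_F+\frac{\beta_V}2\ \le\ \beta_{\mathrm{step}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}, and Table~\ref{tab:compare} compares it
with the original. The risk $\beta_V$ is no longer multiplied by the number of
evaluated tasks. For the numerical design in Appendix~D.6 of \citet{cai2026},
$\beta_{\mathrm{step}}=0.122$ and $\beta_*<0.028$.

\begin{table}[ht]
\centering\small
\caption{\textbf{Ingredients of the two proofs.} Result numbers in the middle
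column refer to \citet{cai2026}.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & Original proof & This proof\\
\midrule
Supporting results & Theorem 1, Lemmas 1 and 3--6 & Hoeffding's bound\\
Population quantities estimated & $Z$, $Z\mu$, $\E_{\mathcal D_R}|a|$, per-task rewards & $g$\\
Events in the union bound & $2(n_F+n_R)+3$ & $3$\\
Transfers from $\Prob^\circ$ to $\Prob$ & $2$ & $1$\\
Error propagation & a product and a ratio & one exact sum\\
\bottomrule
\end{tabular}
\end{table}

The same proof covers the Measured-margin rule of \citet{cai2026}, for which the
original analysis uses a separate concentration event. Let $\widehat D^-$ be
$\widehat D$ with $|\widehat a_s|$ replaced by $\max\{-\widehat a_s,0\}$. That rule
adopts only on $\Ready$, and it reports the margin
$\widehat M:=\widehat L-\eps_L-(1-\widehat Z+\eps_Z)(\widehat D^-+\eps_D)$.

\begin{corollary}[Measured margin]\label{cor:margin}
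Under the same hypotheses, $\Prob(\Ready\cap\{g<\widehat M\})\le\beta_*$.
\end{corollary}

This contains their Proposition~18(i).

\subsection{Progressive Improvement}

Now apply Rule~\ref{rule} at steps $k=0,\dots,K-1$ to obtain agents
$A_0,\dots,A_K$. Let $\mathcal A$ be the set of steps at which a candidate is
adopted.

\begin{corollary}[Progressive improvement]\label{cor:run}
If \textup{(S)}, \textup{(F)} and \textup{(V)} hold at every step, then
$J(A_K)-J(A_0)\ge\sum_{k\in\mathcal A}\Delta_k$ with probability at least
$1-\sum_{k<K}\beta_{*,k}$.
\end{corollary}

This contains their Theorem~4 and, like it, allows the steps to be dependent.
Appendix~\ref{app:corollaries} proves both corollaries.

\section{The Cost of Validation Near the Ceiling}\label{sec:cost}

An \emph{instance} specifies the task distribution, the detector and the two
agents. A \emph{validation procedure} sees the task stream with the current
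agent's labels, and it may run either agent on tasks of its choice. It may
randomize, adapt to what it has seen, and stop at any time to validate or
abstain. It has \emph{level $\beta$} if it validates with probability at most
$\beta$ in every instance with $g\le0$. Its cost $N$ is the number of times it
runs the candidate.

\begin{theorem}[Evaluation cost]\label{thm:cost}
Let $Z\in(0,1)$, $u\in(0,Z/2]$ and $\beta<1/2$. There are instances $+$ and $-$
with failure rate $Z$, $J(A)=1-u$, $\E_{\mathcal D_R}|a|=0$ and gains $g=\pm u/2$,
which differ only in the candidate's reward law on failure tasks, and for which
the following holds. If a level-$\beta$ procedure validates with probability at
least $1/2$ in instance $+$, then its expected cost in instance $-$ satisfies
\[
\E_-N\ge\Bigl(\frac12-\beta\Bigr)\frac Zu.
\]
\end{theorem}

For $\beta\le1/8$ the bound is at least $3Z/(8u)$, where Theorem~5 of
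\citet{cai2026} has $Z/(10u)$. Their proof uses a Bernoulli divergence estimate,
the chain rule for truncated transcripts, a limit over truncations and Pinsker's
inequality. The proof in Appendix~\ref{app:cost} uses their instances and one
union bound.

\section{Related Work}

\textbf{Statistical gates for self-improvement.}
The model, both rules, the hard instances and the original forms of all four
results above are due to \citet{cai2026}. We know of no other earlier proof of
their Theorems~2 and~5. Adopting an update on the strength of a lower confidence
bound is the principle of high-confidence policy improvement
\citep{thomas2015}, and \citet{wu2025sgm} and \citet{lonkar2026} apply it to
self-modifying systems. The closest argument to ours is that of
\citet{hamm2026}, who place Two-Gate in a family of acceptance rules and control
the average gain by a single use of Hoeffding's inequality. Their estimation
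lemma has known category weights and fresh i.i.d.\ items. Theorem~\ref{thm:main}
must allow estimated weights, dependent records, and a failure batch about which
only (F) is known.

\textbf{Two-phase sampling and concentration.}
Our weighted average has the form of the nonresponse estimator of
\citet{hansen1946}, with failures in the role of nonrespondents; see also
\citet{neyman1938}. Splitting its error by sampling phase is standard in that
literature. The convexity argument for dependent averages in
Lemma~\ref{lem:hoeffding} is from Section~5 of \citet{hoeffding1963}. Our
contribution is to observe that the Two-Gate margin always lies below a
confidence bound for this classical estimator when the rule adopts.

\textbf{Coupling lower bounds.}
The coupling inequality is classical \citep{lindvall1992}. \citet{michel2025}
combine a coupling with Wald's identity to bound the length of private
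sequential tests. The proof of Theorem~\ref{thm:cost} counts disagreements in the
same way.

\section{Limitations}

Our argument certifies the overall gain, which is all that the adoption theorem
asserts. It gives no separate intervals for $Z\mu$ and $\E_{\mathcal D_R}|a|$, so
it does not replace the estimation lemmas of \citet{cai2026} where those
intervals are needed, as in their bound on accumulated per-task change. We do not
revisit their results on candidate pools and reachability. Coverage of the
failure batch is a hypothesis here, exactly as in the original theorem.

\section{Conclusion and Future Work}

Reliable adoption under Two-Gate validation follows from one inequality on the
sample and one three-term identity, and the cost bound follows from a coupling.
The adoption proof discards several terms of the original margin, including
$\eps_R$. It would be useful to measure how many more candidates are adopted in
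practice when these terms are removed, and when Hoeffding's bound is replaced by
a variance-sensitive one.

\appendix

\section{Correspondence with the Original Setting}\label{app:setting}

Everything we assume is a hypothesis or a definition in Theorem~2 of
\citet{cai2026}. None of it is the conclusion of one of their lemmas.

\begin{center}\small
\begin{tabular}{@{}p{0.25\textwidth}p{0.69\textwidth}@{}}
\toprule
Here & In \citet{cai2026}\\
\midrule
Rewards in $[0,1]$, fixed $\mathcal D$ & Assumptions 1 and 2.\\
(S) & Condition 1, with $\eta=2n_R\beta(\ell)$, where $\beta(\ell)$ is the mixing
coefficient of the task stream at the sampling gap.\\
(F) & Condition 2, for the function $f=a$.\\
(V) & The definition of $\hat V$ in Appendix C.1, used in step 5 of Procedure 1.\\
$\Ready$, $\Acc$ & $\mathsf{Cand}_k\cap\mathsf{Ready}_k$ and $\mathsf{Acc}_k$.\\
$\widehat Z,\widehat L,\widehat D,\Delta$ &
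$\widehat Z_k,\widehat L_k,\widehat D_R,\Delta_k$, with the same radii.\\
$\beta_V$, $\beta_{\mathrm{step}}$ & $\beta_V^{(1)}$, and $\beta_{\mathrm{step},k}$
in Eq.~(57).\\
$g$ & Equal to the increment $I_k$ on the adoption event.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Reliable Adoption}\label{app:adoption}

\subsection{Hoeffding's bound}

We use Hoeffding's lemma: if $Y$ has mean zero and lies in an interval of length
one, then $\E e^{\lambda Y}\le e^{\lambda^2/8}$ for all $\lambda>0$
\citep{hoeffding1963}.

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
Let $X$ be a fixed convex combination of finitely many, possibly dependent,
random variables. Suppose that each of them is an average of $n$ independent
mean-zero variables lying in intervals of length one. Then
$\Prob(X>\eps)\le e^{-2n\eps^2}$ for every $\eps>0$.
\end{lemma}

\begin{proof}
Each average has moment generating function at most $e^{\lambda^2/(8n)}$. By
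convexity of the exponential, so does $X$. Apply Markov's inequality to
$e^{\lambda X}$ with $\lambda=4n\eps$.
\end{proof}

\subsection{The adoption theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\Ready$, put $w_s:=\widehat Z/n_F$ for $s\in F$ and $w_s:=(1-\phi_s)/n_R$ for
$s\in R$. These weights are nonnegative and sum to one. Define
\[
\widehat g:=\sum_{s\in F\cup R}w_s\widehat a_s,\qquad
\rho:=2\eps_V+\widehat Z\eps_F+2\eps_Z.
\]

\emph{Step 1: the gates bound $\widehat g$.} By \eqref{eq:compound},
$\eps_L\ge\eps_Z+\widehat Z\eps_F$ and $(1-\widehat Z)\eps_D\ge2\eps_V+\eps_Z$.
Hence, on $\Acc$,
\begin{equation}\label{eq:gates}
\Delta+\rho\ \le\ \tau-(1-\widehat Z)\delta\ \le\
\widehat L-(1-\widehat Z)\widehat D\ \le\ \widehat g,
\end{equation}
where the last inequality is $-|\widehat a_s|\le\widehat a_s$. So it suffices to
show that
\begin{equation}\label{eq:lcb}
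\Prob(\Ready\cap\{\widehat g-g>\rho\})\le\beta_*.
\end{equation}

\emph{Step 2: split the error.} Let $h(t,\phi):=\phi\mu+(1-\phi)a(t)\in[-1,1]$.
For a labeled task, with $\mathcal G$ fixed, $\E[\phi\mu]=Z\mu=\E[\phi\,a(t)]$, so
$h$ has mean $g$. Adding and subtracting $\sum_sw_sa(t_s)$ and $\widehat Z\mu$ gives
\[
\widehat g-g=
\underbrace{\sum_{s\in F\cup R}w_s\bigl(\widehat a_s-a(t_s)\bigr)}_{X_V}
+\underbrace{\widehat Z(\bar a_F-\mu)}_{X_F}
+\underbrace{\frac1{n_R}\sum_{s\in R}\bigl(h(t_s,\phi_s)-g\bigr)}_{X_S}.
\]

\emph{Step 3: use each hypothesis once.}
\begin{itemize}
\item Condition on the agents and the collected records, which fixes the weights.
Then $X_V/2$ is a convex combination of the variables
$\widetilde v_s-V(\widetilde A,t_s)$ and $V(A,t_s)-v_s$, each with weight $w_s/2$.
By (V) and Lemma~\ref{lem:hoeffding},
$\Prob(\Ready\cap\{X_V>2\eps_V\})\le e^{-2m\eps_V^2}=\beta_V/2$.
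\item By (F), $\Prob(\Ready\cap\{X_F>\widehat Z\eps_F\})\le\beta_F$.
\item Under $\Prob^\circ$ and given $\mathcal G$, Lemma~\ref{lem:hoeffding} applies
to the single average $X_S/2$. Since $X_S$ depends only on $\mathcal G$ and the
stored sample, (S) gives
$\Prob(X_S>2\eps_Z)\le e^{-2n_R\eps_Z^2}+\eta=(\beta_Z+\eta)/2$.
\end{itemize}
The three thresholds sum to $\rho$ and the three bounds sum to $\beta_*$, which
proves \eqref{eq:lcb}. The two outer inequalities in the theorem hold because
$\Delta>0$ on $\Acc$ and $\eta<\beta_Z$.
\end{proof}

\subsection{The corollaries}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
The bounds on $\eps_L$ and $\eps_D$ used in \eqref{eq:gates} give
$\widehat M+\rho\le\widehat L-(1-\widehat Z)\widehat D^-\le\widehat g$ on $\Ready$.
Now apply \eqref{eq:lcb}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:run}]
This deduction is the one in \citet{cai2026}. By Theorem~\ref{thm:main} and a
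union bound, with the stated probability $g_k\ge\Delta_k$ for every
$k\in\mathcal A$. The agent changes only at those steps, so
$J(A_K)-J(A_0)=\sum_{k\in\mathcal A}g_k$.
\end{proof}

\section{Proof of the Evaluation-Cost Bound}\label{app:cost}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\emph{Instances.} We use the pair in Appendix~D.4 of \citet{cai2026}. Put
$q:=u/Z\le1/2$. There are two tasks, $t^{\mathrm f}$ and $t^{\mathrm r}$, arriving
i.i.d.\ with probabilities $Z$ and $1-Z$. The detector always flags
$t^{\mathrm f}$ and never flags $t^{\mathrm r}$. Runs are independent, and each
outputs its reward, which is $0$ or $1$. On $t^{\mathrm r}$ both agents output $1$.
On $t^{\mathrm f}$ the probability of output $0$ is $q$ for the current agent,
$q/2$ for the candidate in instance $+$, and $3q/2$ for the candidate in instance
$-$. Thus the failure rate is $Z$, $J(A)=1-Zq=1-u$, $a(t^{\mathrm r})=0$, and
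$g=\pm Zq/2=\pm u/2$.

\emph{Coupling.} Execute the procedure on both instances with shared randomness.
Let $W$ contain the task stream, the randomness of the current agent and the
procedure's own coins. Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $[0,1]$ and
independent of $W$. The $i$th candidate run outputs $0$ exactly when its task is
$t^{\mathrm f}$ and $U_i\le q/2$ (in execution $+$) or $U_i\le3q/2$ (in execution
$-$). Each execution then has the correct law.

Let $N\le\infty$ count the candidate runs in execution $-$. If no $i\le N$ has
$U_i\in(q/2,3q/2]$, then by induction the two executions make the same requests
and receive the same answers, so one validates if and only if the other does. The
event $\{N\ge i\}$ is determined by $W,U_1,\dots,U_{i-1}$ and is therefore
independent of $U_i$. Hence
\[
\frac12-\beta\ \le\ \Prob_+(\text{validate})-\Prob_-(\text{validate})
\ \le\ \sum_{i\ge1}\Prob\bigl(N\ge i,\ U_i\in(q/2,3q/2]\bigr)\ =\ q\,\E_-N.
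\]
Dividing by $q=u/Z$ completes the proof.
\end{proof}

\end{document}
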